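# Recovering the log-signature of a stream with missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-signature features are often described as robust to missing data. We ask how accurately the log-signature of a complete stream can be recovered from the frames that survive random losses. The stream is deterministic, has $n$ frames, and is bounded as an $\alpha$-Hölder rough path. The gaps between surviving frames are independent, with generating function $G$.

The usual Log-Signature Layer has worst-case error at least of order $n^{1-2\alpha}$, so it fails for $\alpha\le 1/2$. We propose a corrected layer and prove that its error exponent is optimal among all estimators, at every truncation degree $M\ge2$. With time stamps, the optimal error has order $n^{1/2-2\alpha}$, and recovery is possible exactly when $\alpha>1/4$. Without them, the exponent is $1-2\alpha-\kappa/2$ and the threshold is $\alpha=1/2-\kappa/4$. Here $\kappa\in[0,1]$ is the value of a harmonic measure at the first singularity of $G^{-1}$. If frames are lost independently with probability $r$, then $\kappa=\min\{1,(1-r)/r\}$.

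## 1 Introduction

A stream $X$ acts on a system through a controlled differential equation
$$dY_t=f(Y_t)\,dX_t. \tag{1}$$
Rough path theory [2] shows that this action is governed by the iterated integrals of $X$. The Logsig-RNN of Liao, Lyons, Yang and Ni [1] uses this fact. Its Log-Signature Layer joins the observed frames by straight lines, computes a log-signature on each of a few windows, and passes the results to a recurrent network.

Two advantages claimed in [1] are robustness to missing data and suitability for highly oscillatory streams. These pull against each other. Deleting a frame cuts a small triangle off the path. If the increments have size $n^{-\alpha}$ and a fixed fraction of the frames is lost, the missing areas can add up to $n^{1-2\alpha}$. For a rough stream this is as large as the signal, or larger.

We ask whether this error is a defect of the layer or a true loss of information. The answer has three parts.

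1. **The layer can be repaired.** The missing triangles can be estimated in aggregate from triangles formed by surviving frames. Corrections of degrees two and three suffice to repair every degree.
2. **With time stamps, the threshold is $1/4$.** The critical Hölder exponent drops from $1/2$ to $1/4$ for every loss law that we consider.
3. **Without time stamps, the pattern of the losses matters.** Under independent losses, time stamps do not improve the exponent until more than half of the frames are lost. In contrast, if a quarter of the frames are lost but never two in a row, no method improves on the exponent of the plain layer.

| Observation and method | Power of $n$ in the error | Critical $\alpha$ |
|---|---|---|
| Plain layer | $1-2\alpha$ | $1/2$ |
| Best method, no time stamps | $1-2\alpha-\kappa/2$ | $1/2-\kappa/4$ |
| Best method, time stamps | $1/2-2\alpha$ | $1/4$ |

*Table 1: Worst-case errors above the critical exponent.*

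The contributions are the corrected layer (Model 3.1), its error bound on all windows at once (Theorem 4.1), and matching lower bounds (Theorem 4.2). The lower bounds apply to every function of the data, including any trained network.

### 1.1 Related Work

#### 1.1.1 Log-signatures and missing data

The evidence for robustness in [1] is experimental. Later experiments with dropped frames appear in [4, 5, 6], and [5] reports a log-ODE model that is less robust than expected. Walker et al. [6] construct a continuous injective embedding of irregular observations. Their result concerns preserving what was observed, whereas ours concerns estimating the effect of what was not. We know of no earlier minimax result for this problem.

#### 1.1.2 Discretization of rough paths

The threshold $1/4$ is familiar from fractional Brownian motion [7]. For Hurst index $H$, Friz and Riedel [8] obtain every rate below $2H-1/2$ for piecewise linear approximation. There the cancellation comes from the law of the path. Here the path is arbitrary, and the cancellation must be produced from the randomness of the losses. That fine oscillations can accumulate a macroscopic area is well known; see [9].

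#### 1.1.3 Random sampling and population recovery

Shapiro and Silverman [10] related aliasing under renewal sampling to injectivity of the characteristic function of the gaps. This is the qualitative ancestor of our distinction between $\kappa=0$ and $\kappa>0$.

The closest quantitative work is on lossy population recovery. Following Moitra and Saks [11], Polyanskiy, Suresh and Wu [12] found the exponent $\min\{1,(1-r)/r\}$ for estimating a probability from independent samples with independent erasures. We borrow their combination of linear programming duality and complex analysis. Substring statistics have also been estimated from many deletion traces of one string [13, 14].

Our setting has a single trace, a general gap law and a noncommutative target. The main new tool for the lower bound is a family of stationary processes that is closed under renewal sampling, with a linear action on its parameter (Appendix C.2). The weights in the upper bound come from Walsh's method of approximation by bounded analytic functions [15].

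## 2 The Log-Signature of a Stream with Missing Data

### 2.1 Hölder streams

Let $E=\mathbb R^d$ with $d\ge2$, and fix a degree $M\ge2$. We work in the tensor algebra over $E$, with Euclidean norms, and write $B^{(m)}$ for level $m$ of $B$. The logarithm truncated at degree $M$ is $\log_M$.

A *stream of length $n$* is a sequence $x=(x_i)_{i\ge0}$ in $E$ with $x_i=x_n$ for $i\ge n$. Let $S_{a,b}$ be the signature of the polygon through $x_a,\dots,x_b$:
$$S_{a,b}=e^{x_{a+1}-x_a}\cdots e^{x_b-x_{b-1}}.$$

**Definition 2.1.** For $\alpha\in[1/4,1]$, let $\mathcal P_n^\alpha$ be the set of streams of length $n$ such that
$$|S^{(m)}_{a,b}|\le\Big(\frac{b-a}{n}\Big)^{m\alpha}\qquad\text{for all }a<b\text{ and }1\le m\le\max\{3,\lfloor1/\alpha\rfloor\}.$$

This is the usual $\alpha$-Hölder rough path bound on the grid of mesh $1/n$.

### 2.2 Missing data

Let $g_1,g_2,\dots$ be i.i.d. positive integers with a known law $(p_m)$, and put $G(\zeta)=\sum_m p_m\zeta^m$. **We assume throughout that $p_1,p_2>0$ and that $G$ has radius of convergence greater than one.**

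The surviving times and frames are
$$\tau_0=0,\qquad \tau_j=g_1+\dots+g_j,\qquad y_j=x_{\tau_j}.$$
With time stamps one observes $(y_j,\tau_j)_{j\ge0}$. Without them one observes only $(y_j)_{j\ge0}$. Since $\tau_n\ge n$, the sequence $y$ is again a stream of length $n$.

Write $\bar g=G'(1)$, and let $\nu_l$ be the probability that $l$ is a surviving time. We have $\nu_l\ge p_1^l$, and $\nu_l\to1/\bar g$ by the renewal theorem. Hence $\inf_l\nu_l>0$.

**Definition 2.2 (Minimax error).** Let
$$R_n=\inf_{\hat l}\ \sup_{x\in\mathcal P_n^\alpha}\mathbb E\,\big|\hat l(y)-\log_M S_{0,n}\big|,$$
where $\hat l$ ranges over measurable functions. Define $R_n^{\rm ts}\le R_n$ in the same way, with $\hat l$ a function of $(y,\tau)$.

### 2.3 Loops up to degree three

We write $\equiv$ for equality in levels $0,\dots,3$. If $B,B'\in E^{\otimes2}\oplus E^{\otimes3}$, then $BB'\equiv0$. Conjugating $B$ by an element $1+z+\cdots$ with first level $z$ gives, in these levels,
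$$\mathrm{Ad}_zB:=B+[z,B^{(2)}].$$
The Baker–Campbell–Hausdorff formula gives
$$e^ze^{z'-z}\equiv(1+A(z,z'))\,e^{z'},\qquad A(z,z'):=\tfrac12[z,z']+\tfrac16[z+z',[z,z']].$$
Thus $A(z,z')$ is the degree-three log-signature of the triangle with vertices $0,z,z'$. Define the loop between a polygon and its chord by
$$H^x_{a,b}=\sum_{a<i<b}A(x_i-x_a,\,x_{i+1}-x_a).$$
Then $H^x_{a,a+1}=0$, and induction on $b$ gives
$$S_{a,b}\equiv(1+H^x_{a,b})\,e^{x_b-x_a}\equiv e^{-x_a}\Big(1+\sum_{a\le i<b}A(x_i,x_{i+1})\Big)e^{x_b}. \tag{2}$$
Up to degree three, the signature is therefore determined by the endpoints and a sum over adjacent pairs of frames.

### 2.4 The recovery index

Let $\mathbb D$ be the open unit disc and $\Omega=G(\mathbb D)$. Since $p_1,p_2>0$, we have $|G|<1$ on $\overline{\mathbb D}\setminus\{1\}$.

Suppose that $G$ is injective on a neighbourhood of $\overline{\mathbb D}$. Then $\Omega$ is a Jordan domain touching the unit circle only at $1$, and $\mathbb D\setminus\overline\Omega$ is a crescent. By the theorems of Riemann and Carathéodory, the strip $\{0<\operatorname{Re}<1\}$ maps conformally onto this crescent, continuously up to the boundary. The map can be chosen to send the left side to $\partial\Omega\setminus\{1\}$, the right side to $\partial\mathbb D\setminus\{1\}$, and both ends to $1$.

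Let $v$ be the real part of the inverse map. It is the harmonic measure of the outer boundary. Extend $v$ by $0$ on $\overline\Omega\setminus\{1\}$ and by $1$ on $\partial\mathbb D\setminus\{1\}$. For $0\le s<1$, define the compact connected set
$$K_s=\overline\Omega\cup\{v\le s\}.$$

**Definition 2.3 (Recovery index).** If $G$ is injective near $\overline{\mathbb D}$, set
$$\kappa=\sup\{s\in[0,1):\ G^{-1}\text{ extends holomorphically to a neighbourhood of }K_s\}.$$
Otherwise set $\kappa=0$.

The sets $K_s$ decrease to $\overline\Omega$ as $s\downarrow0$. So $\kappa>0$ exactly when $G$ is injective near $\overline{\mathbb D}$.

## 3 Corrected Log-Signature Layer

**Model 3.1 (Corrected layer).** Given Lie elements $c_j$ computed from the data, put
$$Z_{s,t}=\prod_{j=s}^{t-1}e^{c_j}\,e^{y_{j+1}-y_j}.$$
On a partition $0=j_0<\dots<j_N=n$, the layer outputs $(\log_M Z_{j_k,j_{k+1}})_{k<N}$. The corrections are chosen as follows.

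- *Without time stamps*, take real weights $(w_k)_{k\ge1}$ with $\sum_k kw_k=1$, and set
$$c_j=-\sum_{k\ge2}w_kH^y_{j,j+k}. \tag{3}$$
- *With time stamps*, write $l_k=\tau_{j+k}-\tau_j$, and set
$$c_j=\sum_{k\ge1}\mathbf 1_{\{g_{j+k+1}=1\}}\frac{\mathbb P(g_1>l_k)}{p_1\nu_{l_k}}\,A(y_{j+k}-y_j,\ y_{j+k+1}-y_j). \tag{4}$$

In (4), the tail function $l\mapsto\mathbb P(g_1>l)$ is evaluated at the observed value $l_k$. The weights $w=(1,0,0,\dots)$ in (3) give the plain layer of [1].

The quality of a choice of weights is measured by two numbers. Put $W(u)=\sum_kw_ku^k$, expand $W(G(\zeta))=\sum_m\beta_m\zeta^m$, and define
$$\Lambda=\sum_{k\ge1}k^5|w_k|\ \ge1,\qquad b=\sum_{m\ge2}m^3|\beta_m|.$$
The number $\Lambda$ controls the fluctuations and $b$ controls the bias.

**Remark 3.1.** If $G^{-1}$ extends to a neighbourhood of $\overline{\mathbb D}$, then $W=\bar g\,G^{-1}$ has $W'(1)=1$, $\Lambda<\infty$ and $b=0$.

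In general the bias must be traded against the fluctuations. The following is proved in Appendix B.

**Proposition 3.1.** For every $0<\theta<\kappa/2$ and every $n$, there are weights with $\Lambda\le Cn^{1/2-\theta}$ and $b\le Cn^{-\theta}$, where $C=C(G,\theta)$. They do not depend on $\alpha$, $d$ or $M$.

## 4 Optimality of the Corrected Layer

Let $X_{s,t}=S_{\tau_s,\tau_t}$ be the signature of the complete stream between two surviving frames. Write $\|\cdot\|_q$ for the $L^q$ norm over the gaps. Put
$$\varepsilon_n=\Lambda n^{1/2-2\alpha}+b\,n^{1-2\alpha}\ \text{ for (3)},\qquad \varepsilon_n=n^{1/2-2\alpha}\ \text{ for (4)}.$$

In degrees two and three, the error $Z-X$ is governed by martingale sums and a small bias. In higher degrees it is controlled by the lower degrees through Chen's identity, because $4\alpha>1$. This leads to the first theorem.

**Theorem 4.1 (Error of the corrected layer).** Let $\alpha\in(1/4,1]$, and suppose that $\varepsilon_n\le C_0n^{-\eta}$ for some $\eta>0$. Then for every $q<\infty$ and $x\in\mathcal P_n^\alpha$,
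$$\Big\|\max_{0\le s<t\le n}\big|\log_MZ_{s,t}-\log_MX_{s,t}\big|\Big\|_q\le C\varepsilon_n,$$
where $C$ depends only on $d,M,\alpha,G,q,C_0,\eta$.

The main result says that no estimator has a better exponent.

**Theorem 4.2 (Optimal recovery).** Let $d,M\ge2$ and $\alpha\in(1/4,1]$.

1. *With time stamps.* For large $n$,
$$c\,n^{1/2-2\alpha}\le R_n^{\rm ts}\le C\,n^{1/2-2\alpha}.$$
The lower bound also holds at $\alpha=1/4$, where recovery is therefore impossible.
2. *Without time stamps.*
$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=\min\Big\{0,\ 1-2\alpha-\frac\kappa2\Big\}.$$
In particular, $R_n\to0$ if $\alpha>\frac12-\frac\kappa4$. Moreover, $\limsup_nR_n>0$ if $\alpha<\frac12-\frac\kappa4$. For independent losses the upper limit in the display is a limit.
3. *The plain layer.* Its worst-case mean error is at least $c\,n^{1-2\alpha}$ for large $n$. It is at most $Cn^{1-2\alpha}$ if $\alpha>1/2$.

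**Remark 4.1.** The truncated exponential and logarithm are Lipschitz on bounded sets. Parts 1 and 2 therefore hold for the signature as well. At the level of minimax rates, the two features are equally robust.

The corrected layer can be fed to the Taylor recursion that motivates the Logsig-RNN. Let $f\in C_b^\infty$, and put $f^{\circ1}=f$ and $f^{\circ(m+1)}=D(f^{\circ m})f$.

**Corollary 4.1.** Assume the hypotheses of Theorem 4.1. Let $Y$ be the final value of (1), driven by the polygon through $x$ and started at $\hat Y_0$. Fix $\eta'\in(0,1)$, put $N=\lceil n^{\eta'}\rceil$ and $j_k=\lfloor kn/N\rfloor$, and define
$$\hat Y_{k+1}=\hat Y_k+\sum_{m=1}^Mf^{\circ m}(\hat Y_k)\,Z^{(m)}_{j_k,j_{k+1}}.$$
If $M$ is large enough in terms of $\alpha$ and $\eta'$, then $\mathbb E|Y-\hat Y_N|\le Cn^{\eta'}\varepsilon_n$.

All our lower bounds are proved for the Lévy area, which is a coordinate of the solution of such an equation. The exponents in Theorem 4.2 are therefore also optimal for solving (1) with general $f$. The proofs are in the appendix.

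## 5 Examples

### 5.1 Independent losses

Suppose that each frame after the first is lost independently with probability $r\in(0,1)$. Then
$$G(\zeta)=\frac{(1-r)\zeta}{1-r\zeta},\qquad G^{-1}(u)=\frac{u}{1-r+ru}.$$
The function $\operatorname{Re}\frac1{1-u}$ equals $\frac12$ on $\partial\mathbb D$ and $\frac{1+r}2$ on $\partial\Omega$. Hence, on the crescent,
$$v(u)=\frac1r\Big(1+r-2\operatorname{Re}\frac1{1-u}\Big).$$
The only singularity of $G^{-1}$ is the pole $u_*=-(1-r)/r$. It lies in $\mathbb D$ exactly when $r>1/2$, and then $v(u_*)=(1-r)/r$. Therefore
$$\kappa=\min\Big\{1,\frac{1-r}r\Big\},\qquad \alpha_{\rm crit}=\max\Big\{\frac14,\frac{3r-1}{4r}\Big\}.$$

For $r<1/2$, Remark 3.1 gives the explicit correction
$$c_j=-\frac1{1-r}\sum_{k\ge1}\Big(\frac{-r}{1-r}\Big)^kA(y_{j+k}-y_j,\ y_{j+k+1}-y_j).$$
Its error is $O(n^{1/2-2\alpha})$. In this range, time stamps are worth at most a constant factor.

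### 5.2 Isolated losses

Suppose that two consecutive frames are never lost, so $G(\zeta)=(1-a)\zeta+a\zeta^2$. The fraction of frames lost is $a/(1+a)$.

The critical point of $G$ is $-(1-a)/(2a)$, and $G$ is injective near $\overline{\mathbb D}$ exactly when $a<1/3$. The only finite singularity of $G^{-1}$ is the branch point $u_*=-(1-a)^2/(4a)$. Each $K_s$ has connected complement, so $G^{-1}$ extends near $K_s$ exactly when $u_*\notin K_s$. This gives the following table.

| Fraction lost | $\kappa$ | Critical $\alpha$ |
|---|---|---|
| At most $(2-\sqrt2)/4\approx14.6\%$ | $1$ | $1/4$ |
| Strictly between this and $25\%$ | $v(u_*)\in(0,1)$ | $1/2-v(u_*)/4$ |
| At least $25\%$ | $0$ | $1/2$ |

*Table 2: Isolated losses without time stamps.*

In terms of the exponent, losing $25\%$ of the frames one at a time is worse than losing $99\%$ of them independently.

## 6 Conclusion

The plain Log-Signature Layer is uniformly robust to missing frames only for $\alpha>1/2$. A correction of degree three lowers this threshold to the limit set by the available information, and attains the optimal exponent above it.

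Some finer questions remain open in the case without time stamps. Outside the setting of Remark 3.1 we determine the exponent but not the subpolynomial factors. For general $G$, the lower bound is proved along a sequence of lengths. When $\kappa<1$ we do not decide the borderline $\alpha=1/2-\kappa/4$. The results are worst-case statements for a known gap law, and the corrected layer has not been tested on data.

# Appendix

Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the stream.

## A Proof of the Error Bounds

### A.1 Auxiliary lemmas

The first lemma is the discrete form of the sewing argument behind the extension theorem of [2].

**Lemma A.1.** Let $B_{s,t}$, for integers $s<t$ in an interval, lie in a normed space, and let $\gamma>1$. Suppose that $\|B_{s,s+1}\|\le a$ and $\|B_{s,t}-B_{s,u}-B_{u,t}\|\le a(t-s)^\gamma$ for $s<u<t$. Then $\|B_{s,t}\|\le C_\gamma a(t-s)^\gamma$.

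*Proof.* Split an interval of length $k\ge2$ into parts of lengths $k_1,k_2\le2k/3$. Then $k_1^\gamma+k_2^\gamma\le(2/3)^{\gamma-1}k^\gamma$. Induction on $k$ works with $C_\gamma=(1-(2/3)^{\gamma-1})^{-1}$. ∎

Let $x\in\mathcal P_n^\alpha$ with $\alpha>1/4$. By Chen's identity, Lemma A.1 and induction on $m\ge4$,
$$|S^{(m)}_{a,b}|\le C_m\big((b-a)/n\big)^{m\alpha}\quad\text{for all }m\ge1. \tag{5}$$
By (2), the same bound holds for levels two and three of $H^x_{a,b}$. Also $\|\tau_t-\tau_s\|_q\le C_q(t-s)$ for every $q$.

Let $\mathcal F_j=\sigma(g_1,\dots,g_j)$.

**Lemma A.2.** Let $q\ge2$ and $k\ge1$. Let $\xi_j$ be $\mathcal F_{j+k}$-measurable Euclidean vectors with $\|\xi_j\|_q\le B$. Then
$$\Big\|\sum_{s\le j<t}\big(\xi_j-\mathbb E[\xi_j\mid\mathcal F_j]\big)\Big\|_q\le C_qB\sqrt{k(t-s)}.$$

*Proof.* On each residue class modulo $k$ the terms are martingale differences. Apply Burkholder's inequality to each class, and sum with the Cauchy–Schwarz inequality. ∎

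### A.2 Proof of Theorem 4.1

We may assume $M\ge3$. Write $\varepsilon=\varepsilon_n$, $\Delta=Z-X$, $\omega=(t-s)/n$ and $\beta=\min\{\alpha,\frac14+\frac\eta2\}$. Note that $\Delta^{(1)}=0$. We shall prove that, for all $q$ and $2\le m\le M$,
$$\|\Delta^{(m)}_{s,t}\|_q\le C\varepsilon\,\omega^{1/2+(m-2)\beta}. \tag{6}$$
We have $\varepsilon\le C_0n^{1/2-2\beta}\le C_0\omega^{2\beta-1/2}$. So (5) and (6) at level $m$ imply
$$\|Z^{(m)}_{s,t}\|_q+\|X^{(m)}_{s,t}\|_q\le C\omega^{m\beta}. \tag{7}$$
The bound (7) also holds for $m=1$.

**Step 1: reduction of levels two and three.** Let $S^y$ denote the signature of $y$. Apply (2) to each gap and move the loops to the left:
$$X_{s,t}\equiv\Big(1+\sum_{s\le j<t}\mathrm{Ad}_{y_j-y_s}H^x_{\tau_j,\tau_{j+1}}\Big)S^y_{s,t},\qquad Z_{s,t}\equiv\Big(1+\sum_{s\le j<t}\mathrm{Ad}_{y_j-y_s}c_j\Big)S^y_{s,t}. \tag{8}$$
Fix $s<t$ and put $h_{i,l}=\mathrm{Ad}_{y_i-y_s}H^x_{\tau_i,\tau_l}$. Then $\Delta_{s,t}\equiv D\,S^y_{s,t}$, where
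$$D=\sum_{s\le j<t}\big(\mathrm{Ad}_{y_j-y_s}c_j-h_{j,j+1}\big).$$
Define $\|B\|_*=\|B^{(2)}\|_q+\omega^{-\alpha}\|B^{(3)}\|_q$. We have $\Delta^{(2)}_{s,t}=D^{(2)}$ and $\Delta^{(3)}_{s,t}=D^{(3)}+D^{(2)}(y_t-y_s)$. By Hölder's inequality, (6) for $m=2,3$ follows once we show, for all $q$, that
$$\|D\|_*\le C\varepsilon\,\omega^{1/2}. \tag{9}$$

Let $s\le j<t$ and $j\le i<l\le j+k$. Then $\|y_i-y_s\|_{2q}\le Ck^\alpha\omega^\alpha$, and $\omega^{-\alpha}\le n^\alpha$. Consequently
$$\|h_{i,l}\|_*\le Ck^3n^{-2\alpha}. \tag{10}$$
The same bound holds for $\mathrm{Ad}_{y_j-y_s}A(y_{j+k}-y_j,\,y_{j+k+1}-y_j)$.

**Step 2: proof of (9) with time stamps.** Condition on $\mathcal F_j$ and put $a=\tau_j$. The times $a+l$ and $a+l+1$ both survive with probability $\nu_lp_1$. Hence
$$\mathbb E[c_j\mid\mathcal F_j]=\sum_{l\ge1}\mathbb P(g_1>l)\,A(x_{a+l}-x_a,\,x_{a+l+1}-x_a)=\mathbb E[H^x_{\tau_j,\tau_{j+1}}\mid\mathcal F_j].$$
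So the $j$-th summand of $D$ has conditional mean zero.

The $k$-th term of (4) is $\mathcal F_{j+k+1}$-measurable. Its scalar weight is at most $Ce^{-ck}$, because $l_k\ge k$. Apply Lemma A.2 and (10) for each $k$, and also to $h_{j,j+1}$. Summing gives $\|D\|_*\le Cn^{-2\alpha}\sqrt{t-s}$, which is (9).

**Step 3: proof of (9) without time stamps.** Compare the first formula of (8) on $[j,j+k]$ with (2), applied to both $x$ and $y$. This gives
$$\mathrm{Ad}_{y_j-y_s}H^y_{j,j+k}=h_{j,j+k}-\sum_{l=0}^{k-1}h_{j+l,j+l+1}.$$
Since $\sum_kkw_k=1$, it follows that
$$D=-\sum_kw_k\sum_{s\le j<t}h_{j,j+k}+\sum_kw_k\sum_{l=0}^{k-1}\ \sum_{s\le j<t}\big(h_{j+l,j+l+1}-h_{j,j+1}\big).$$
In the second term the sum over $j$ telescopes to at most $2l$ terms. By (10), the second term has norm at most $C\Lambda n^{-2\alpha}$.

In the first term, centre $h_{j,j+k}$ by its conditional mean given $\mathcal F_j$. By Lemma A.2, the centred part has norm at most $C\Lambda n^{-2\alpha}\sqrt{t-s}$. Since $\sum_kw_k\mathbb P(\tau_k=m)=\beta_m$, the conditional means satisfy
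$$\sum_kw_k\,\mathbb E[h_{j,j+k}\mid\mathcal F_j]=\sum_{m\ge2}\beta_m\,\mathrm{Ad}_{y_j-y_s}H^x_{\tau_j,\tau_j+m}.$$
The term $m=1$ is absent because $H^x_{a,a+1}=0$. As in (10), the right side has norm at most $Cb\,n^{-2\alpha}$. Altogether,
$$\|D\|_*\le Cn^{-2\alpha}\big(\Lambda\sqrt{t-s}+b(t-s)\big)\le C\varepsilon\,\omega^{1/2}.$$

**Step 4: higher levels.** Take $t=s+1$ in (9) and (10), and recall that $\varepsilon\ge n^{1/2-2\alpha}$. For $m=2,3$ we obtain
$$\|c_s^{(m)}\|_q\le C\varepsilon n^{-1/2-(m-2)\beta}\le Cn^{-m\beta}.$$
Now expand
$$\Delta_{s,s+1}=(e^{c_s}-1)e^{y_{s+1}-y_s}+\big(e^{y_{s+1}-y_s}-X_{s,s+1}\big).$$
Every monomial in the first term contains a component of $c_s$. Level $m$ of the second term is $O(n^{-m\alpha})$ in $L^q$. This proves (6) for $t=s+1$ and every $m\ge2$.

Let $m\ge4$, and assume (6) below level $m$ for all $q$. Chen's identity gives
$$\Delta^{(m)}_{s,t}-\Delta^{(m)}_{s,u}-\Delta^{(m)}_{u,t}=\sum_{l=1}^{m-1}\Big(\Delta^{(l)}_{s,u}Z^{(m-l)}_{u,t}+X^{(l)}_{s,u}\Delta^{(m-l)}_{u,t}\Big).$$
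By (6), (7) and Hölder's inequality, this has $L^q$ norm at most $C\varepsilon\omega^{1/2+(m-2)\beta}$. The exponent exceeds $1$ because $\beta>1/4$. Lemma A.1, applied in $L^q$, proves (6) at level $m$.

**Step 5: the maximum.** Work in the algebra truncated at degree $M$. We have
$$\Delta_{0,t}-\Delta_{0,s}=\Delta_{0,s}(Z_{s,t}-1)+X_{0,s}\Delta_{s,t}.$$
By (6) and (7), this has $L^q$ norm at most $C\varepsilon\omega^{1/4}$. Dyadic chaining with $q>4$ shows that $\Delta^*:=\max_t|\Delta_{0,t}|$ satisfies $\|\Delta^*\|_q\le C\varepsilon$.

Finally, $\log_MZ_{s,t}=\log_M(Z_{0,s}^{-1}Z_{0,t})$ is a fixed polynomial in $(Z_{0,s},Z_{0,t})$, and likewise for $X$. The tensors $X_{0,t}$ are bounded, by (5) and because $x$ is constant after time $n$. The maximum in the theorem is thus at most $C\Delta^*(1+\Delta^*)^C$. Hölder's inequality completes the proof. ∎

### A.3 Proof of Corollary 4.1

The polygon is linear between grid points, so its lift has $1/\alpha$-variation at most $C((b-a)/n)^\alpha$ on $[a,b]$. We use two standard facts for $f\in C_b^\infty$ [3, Chapter 10]:

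- The flow of (1) is Lipschitz in its starting point, with a constant depending only on $f$, $\alpha$ and a bound for this variation.
- For $M\ge\lfloor1/\alpha\rfloor$, the degree-$M$ Taylor step has error at most a constant times the $(M+1)$-st power of this variation.

Transport each local error to the final time with the exact flow. This gives
$$|Y-\hat Y_N|\le C\sum_{k<N}\Big(|\Delta_{j_k,j_{k+1}}|+\Big(\frac{\tau_{j_{k+1}}-\tau_{j_k}}n\Big)^{(M+1)\alpha}\Big).$$
By (6), the mean is at most $C(N\varepsilon_n+N^{1-(M+1)\alpha})$. For large $M$ the last power is at most $n^{-3/2}\le\varepsilon_n$. ∎

## B Proof of Proposition 3.1

Fix $s\in(2\theta,\kappa)$. Choose a bounded open set $U\supset K_s$ such that $G^{-1}$ has a holomorphic extension $\psi$ near $\overline U$.

**Step 1: replacing the crescent by a ring.** For $\varrho>1$ close to $1$, put
$$R=\varrho\,G(\varrho),\qquad L=R^{-1}G(\varrho\overline{\mathbb D}),\qquad\psi_R(u)=\psi(Ru).$$
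Then $L\subset\mathbb D$ is a closed Jordan domain and $\psi_R$ is holomorphic on $U$. Moreover $\psi_R(G(\zeta)/R)=\zeta$ for $|\zeta|\le\varrho$.

Let $\chi$ map $\mathbb D\setminus L$ conformally onto an annulus $\{1<|\chi|<e^\ell\}$, with $\partial L$ going to the inner circle. Put $V=\ell^{-1}\log|\chi|$, and $V=0$ on $L$. We claim that $\{V\le s\}\subset U$ when $\varrho$ is close to $1$.

On the compact set $\overline{\mathbb D}\setminus U$, which omits $1$, the function $v$ is continuous and exceeds $s$. So for a small $\eta>0$ the function
$$\tilde v(u)=v(u)-\eta-\eta\log\frac2{|1-u|}$$
also exceeds $s$ there. It is subharmonic on $\mathbb D$ and at most $1$. It is negative on a relative neighbourhood of $\overline\Omega$ in $\overline{\mathbb D}$, and hence on $L$ when $\varrho$ is close to $1$. The maximum principle gives $\tilde v\le V$, which proves the claim. Fix such a $\varrho$.

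**Step 2: approximation.** On $\{0<V\le s\}$ there is a Laurent expansion $\psi_R=\sum_{k\in\mathbb Z}a_k\chi^k$, with $|a_k|\le Ce^{-k\ell s}$ for $k\ge0$. Its part with $k<0$ converges on the whole ring. Choose $N$ with $e^{N\ell}\asymp\sqrt n$, and define
$$\tilde\Phi(u)=\frac1{2\pi i}\oint_{\{V=\sigma\}}\ \sum_{k\le N}a_k\chi(\xi)^k\,\frac{d\xi}{\xi-u},\qquad V(u)<\sigma<1.$$
This is independent of $\sigma$ and holomorphic on $\mathbb D$. On each compact subset of $\mathbb D$ it is $O(n^{(1-s)/2})$. Cauchy's formula with $\sigma=s-2\theta$ gives $|\tilde\Phi-\psi_R|\le Cn^{-\theta}$ on $L$.

Therefore $\Phi(u)=\tilde\Phi(u/R)$ satisfies
$$|\Phi(u)|\le Cn^{1/2-\theta}\quad(|u|\le\sqrt R),\qquad|\Phi(G(\zeta))-\zeta|\le Cn^{-\theta}\quad(|\zeta|\le\varrho).$$
Replacing the Taylor coefficients of $\Phi$ by their real parts preserves both bounds.

**Step 3: normalization.** The second bound shows that $\Phi(0)$ and $1-\bar g\Phi'(1)$ are $O(n^{-\theta})$. Set
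$$W(u)=\bar g\big(\Phi(u)-\Phi(0)\big)+\big(1-\bar g\Phi'(1)\big)u.$$
Then $W(0)=0$, $W'(1)=1$, and $W(G(\zeta))=\bar g\zeta+O(n^{-\theta})$ for $|\zeta|\le\varrho$. Cauchy's estimates on the circles of radii $\sqrt R>1$ and $\varrho>1$ give the bounds on $\Lambda$ and $b$. ∎

## C Proof of the Lower Bounds

The *area* of a stream is the coefficient of $e_1\otimes e_2$ in $\log S_{0,n}$. We use the method of two fuzzy hypotheses [18, Chapter 2] in the following form.

**Lemma C.1.** Consider two random streams, independent of the gaps, and numbers $a\in\mathbb R$, $\sigma>0$. Suppose that:

- with probability at least $0.9$, the first lies in $\mathcal P_n^\alpha$ and has area at most $a$;
- with probability at least $0.9$, the second lies in $\mathcal P_n^\alpha$ and has area at least $a+2\sigma$;
- the two laws of the observations are within $1/2$ in total variation.

Then the minimax error is at least $\sigma/10$.

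*Proof.* Threshold an estimate of the area at $a+\sigma$. The two error probabilities of this test sum to at least $1/2$. After removing the exceptional events they sum to at least $0.3$. So for some stream in $\mathcal P_n^\alpha$ the estimate is off by at least $\sigma$ with probability at least $0.15$. ∎

### C.1 With time stamps

**Proposition C.1.** For $\alpha\in[1/4,1]$ and large $n$, we have $R_n^{\rm ts}\ge c\,n^{1/2-2\alpha}$.

*Proof.* Let $U_0,U_1,\dots$ be i.i.d. with density $\varphi^2$, where $\varphi(u)=\cos(\pi u/2)\mathbf 1_{[-1,1]}(u)$. Put
$$\xi_i=U_i-U_{i-1}+\eta.$$
The two hypotheses are $\eta=0$ and $\eta=\eta_0n^{-1/2}$, for a small constant $\eta_0\le1$. Let $\delta=\delta_0n^{-\alpha}$ and $B=\lfloor n/8\rfloor$. For $1\le i\le B$, define block $i$ by
$$(x_{8i-7},\dots,x_{8i})=\delta\,(e_1,\ \xi_ie_2,\ 0,\ 0,\ -e_1,\ -\xi_ie_2,\ 0,\ 0).$$
All other frames are zero.

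*Regularity and area.* By (2), $S_{8i-8,8i}\equiv1+\delta^2\xi_i[e_1,e_2]$. Over any $k$ consecutive blocks we have $|\sum\xi_i|\le2+k\eta\le3\sqrt k$, and hence $|\sum_{i<j}\xi_i\xi_j|\le Ck$. The product of their signatures thus has vanishing levels one and three. Its level two is $O(\delta^2\sqrt k)$ and its level four is $O(\delta^4k)$. Allowing for incomplete blocks at the ends,
$$|S^{(m)}_{a,b}|\le C\delta^m(b-a)^{m/4}\qquad(m\le4).$$
So $x\in\mathcal P_n^\alpha$ if $\delta_0$ is small. The area is $\delta^2(U_B-U_0+B\eta)$. For large $n$, the hypotheses separate it by $c\,n^{1/2-2\alpha}$.

*Total variation.* Call $i\ge1$ *blind* if neither time $8i-6$ nor time $8i-2$ survives. Call $0$ blind as well. Let $d_i$ be the distance from $i$ to the last blind index at or before $i$, and put $U_i'=U_i+\eta d_i$.

The observations involve $\xi_i$ only for non-blind $i$, and for these $\xi_i=U_i'-U_{i-1}'$. So under both hypotheses the observations are the same function of $(\tau,U')$. Given $\tau$, the squared Hellinger distance between the two laws of $U'$ is at most
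$$\sum_{i\le B}\|\varphi(\cdot-\eta d_i)-\varphi\|_{L^2}^2\le\|\varphi'\|_{L^2}^2\,\eta^2\sum_{i\le B}d_i^2.$$

To bound the last sum, cut the sequence of gaps into groups of $17$. End a *cycle* after each group that consists of eight 2's, then a 1, then eight 2's. The durations $T_1,T_2,\dots$ of the cycles are i.i.d., with all moments finite. One half of such a group spans $16$ time steps and visits only odd times. So every cycle contains a whole blind block.

If time $8i$ lies in cycle $l$, then $d_i\le T_{l-1}+T_l$, where $T_0=0$. Hence
$$\mathbb E\sum_{i\le B}d_i^2\le\sum_{l\le n}\mathbb E\big[T_l(T_{l-1}+T_l)^2\big]\le Cn.$$
The total variation distance is therefore at most $C\eta_0$. Take $\eta_0$ small and apply Lemma C.1. ∎

### C.2 Without time stamps

Put $K=\lceil\log^2n\rceil$. Extend vectors $\gamma\in\mathbb R^K$ by $\gamma_m=0$ for $m>K$. Define
$$(Q\gamma)_k=\mathbb E\,\gamma_{\tau_k}\quad(1\le k\le K),\qquad\mu_n=\max\big\{\gamma_1:\ |\gamma|_1+\sqrt n\,|Q\gamma|_1\le1\big\},$$
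where $|\cdot|_1$ is the $\ell^1$ norm. One may think of $\gamma_m$ as a correlation at lag $m$ in $x$, and of $(Q\gamma)_k$ as the resulting correlation at lag $k$ in $y$.

**Lemma C.2.** If $\kappa/2<\theta<1/2$, then $\mu_n\ge n^{-\theta}$ for infinitely many $n$. For independent losses this holds for all large $n$.

We use three facts about subharmonic functions, where the constant $-\infty$ is allowed.

- (a) For a sequence that is uniformly bounded above, the upper semicontinuous regularization of its upper limit is subharmonic [16, Section 3.4].
- (b) If a subharmonic function is at most $a$ on a connected open set, it is at most $a$ at every point of its domain in the closure of that set. This is non-thinness of connected sets [16, Section 3.8].
- (c) If the upper limit in (a) is at most $a$ on an open set, and $a'>a$, then the sequence is eventually at most $a'$ on each compact subset. This is Hartogs' lemma [19, Section 1.6].

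*Proof.* By the Hahn–Banach theorem in $\ell^1\oplus\ell^1$, there are $e,\phi\in\mathbb R^K$ with $|e_m|\le\mu_n$, $|\phi_k|\le\sqrt n\mu_n$ and
$$\gamma_1=\langle e,\gamma\rangle+\langle\phi,Q\gamma\rangle\quad\text{for all }\gamma.$$
Put $\Phi_n(u)=\sum_k\phi_ku^k$. The identity says that $\zeta-\Phi_n(G(\zeta))$ has Taylor coefficients $e_1,\dots,e_K$ in degrees $1,\dots,K$. Its constant term is zero. Its other coefficients are at most $K\sqrt n$ in modulus, by Cauchy's estimate and $\mu_n\le1$. Thus, for $u,\zeta\in\mathbb D$,
$$|\Phi_n(u)|\le K\sqrt n\,\mu_n,\qquad|\Phi_n(G(\zeta))-\zeta|\le K\mu_n+\frac{K\sqrt n\,|\zeta|^K}{1-|\zeta|}. \tag{11}$$
For fixed $\zeta$, the last term decays faster than any power of $n$.

Suppose that $\mu_n<n^{-\theta}$ for all large $n$. Let $F$ be the upper semicontinuous regularization on $\mathbb D$ of
$$\limsup_{l\to\infty}\frac{\log|\Phi_{2^{l+1}}-\Phi_{2^l}|}{\log2^l}.$$
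By (a) and (11), $F$ is subharmonic, $F\le\frac12-\theta$ on $\mathbb D$, and $F\le-\theta$ on $\Omega$. By (b), $F\le-\theta$ on $\overline\Omega\setminus\{1\}$. By (c), $\Phi_{2^l}$ converges locally uniformly on the open set $\{F<0\}$ to a holomorphic function $\psi$.

By (11) and continuity, $\psi(G(\zeta))=\zeta$ on $\overline{\mathbb D}\setminus\{1\}$. So $G$ is injective there, with nonzero derivative. Also $G'(1)\ne0$, and $1$ has no other preimage in $\overline{\mathbb D}$. Hence $G$ is injective near $\overline{\mathbb D}$, and $v$ is defined.

Apply the maximum principle on the crescent. The functions involved are bounded above, so the single boundary point $1$ may be ignored. We get
$$F\le-\theta+v/2. \tag{12}$$
Thus $\psi$ is holomorphic on the open set $O=\{u\in\mathbb D:v(u)<2\theta\}$.

It remains to extend $\psi$ across the point $1$. Take a disc $B$ about $1$ on which $G^{-1}$ is defined. By the strip map of Section 2.4, every point of $O\setminus\overline\Omega$ close enough to $1$ is joined to $\partial\Omega\setminus\{1\}$ within $O\cap B$, by the image of a horizontal segment. So $\psi=G^{-1}$ on $O\cap B'$ for a smaller disc $B'$ about $1$.

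Hence $G^{-1}$ extends to $O\cup B'$, which contains $K_s$ for every $s<2\theta$. This gives $\kappa\ge2\theta$, a contradiction.

For independent losses, the hypothesis forces $r>1/2$. Suppose that $\mu_n<n^{-\theta}$ along some subsequence. Define $F$ instead from the functions
$$\frac{\log|(1-r+ru)\Phi_n(u)-u|}{\log n}$$
along that subsequence. By (11), the same bounds hold on $\mathbb D$ and on $\Omega$, so (12) holds. At the pole $u_*$ the numerator is a finite constant. So $0\le F(u_*)\le-\theta+\kappa/2$, again a contradiction. ∎

Small correlations in $y$ defeat only estimators built from pairs of frames. To defeat all estimators, we need a process whose entire law after sampling is controlled by $Q\gamma$.

For $\sigma_i=(a_i,b_i)\in\{\pm1\}^2$, define
$$\Xi^\gamma_N(\sigma)=\sum_{k\ge0}\ \sum_{1\le i_1<j_1<\dots<i_k<j_k\le N}\ \prod_{l=1}^k\gamma_{j_l-i_l}\,a_{i_l}b_{j_l}.$$
This is the partition function of a gas of disjoint intervals. Its positivity is proved by the ratio induction that is standard for such gases [17].

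**Lemma C.3.** Let $|\gamma|_1\le1/(4K)$. Then the functions $\Xi^\gamma_N$ are consistent probability densities with respect to the uniform law. The resulting process $(\sigma_i)_{i\ge1}$ has the following properties.

1. The $\chi^2$ divergence of $(\sigma_1,\dots,\sigma_N)$ from the uniform law is at most $(1+4|\gamma|_1^2)^N-1$.
2. For finite $I$, the density of $(\sigma_i)_{i\in I}$ consists of the terms of $\Xi^\gamma$ whose indices all lie in $I$.
3. Families of variables whose index sets are at mutual distances greater than $K$ are independent.
4. The law is invariant under $\sigma\mapsto-\sigma$, and $\mathbb E[a_ib_{i+1}-b_ia_{i+1}]=\gamma_1$.

*Proof.* We have $\Xi_0=1$ and
$$\Xi_N=\Xi_{N-1}+b_N\sum_{m=1}^{N-1}\gamma_m\,a_{N-m}\,\Xi_{N-m-1}.$$
We claim that $|\Xi_N/\Xi_{N-1}-1|\le2|\gamma|_1$. If this holds before $N$, then $\Xi_{N-m-1}/\Xi_{N-1}\le(1-\frac1{2K})^{-K}\le2$ for $m\le K$. The recursion then gives the claim at $N$.

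So $\Xi_N$ is a positive martingale under the uniform law, and property 1 follows from the bound on its ratios. Integrating out $\sigma_i$ kills exactly the terms that contain the index $i$, which gives property 2. No pair $(i_l,j_l)$ with nonzero weight joins two sets at distance greater than $K$. The density in property 2 then factorizes, which gives property 3. Every term has even degree, and property 2 with $I=\{i,i+1\}$ gives the stated mean. ∎

**Proposition C.2.** Let $\alpha\in(1/4,1]$ and $\kappa/2<\theta<1/2$. For infinitely many $n$,
$$R_n\ge c\min\big\{1,\ n^{1-2\alpha-\theta}/\log^4n\big\}.$$
For independent losses this holds for all large $n$.

*Proof.* Fix $\theta_0\in(\kappa/2,\theta)$, and take a large $n$ with $\mu_n\ge n^{-\theta_0}$. Rescaling a maximizer gives a vector $\gamma$ with
$$\gamma_1=n^{-\theta},\qquad|\gamma|_1+\sqrt n\,|Q\gamma|_1\le n^{\theta_0-\theta}.$$
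Put $\lambda=1-10/n$, and define
$$\gamma_m'=\lambda^{-m}\gamma_m,\qquad\gamma_k''=G(\lambda)^{-k}(Q\gamma)_k.$$
For large $n$ the extra factors lie in $[1,2]$, so Lemma C.3 applies to both $\gamma'$ and $\gamma''$.

Under the first hypothesis let $\sigma$ be uniform. Under the second let it have densities $\Xi^{\gamma'}$. Let $N$ be independent of $\sigma$, with $\mathbb P(N\ge i)=\lambda^i$. Set
$$x_i=\delta(a_ie_1+b_ie_2)\quad(1\le i\le N),\qquad\delta^2=\delta_0^2\min\{n^{-2\alpha}K^{-2},\ n^{\theta-1}\},$$
and let all other frames be zero.

*Total variation.* The observation amounts to the number $J$ of nonzero surviving frames and their signs $\tilde\sigma_j=\sigma_{\tau_j}$, $j\le J$. Given the gaps, the event $J=j$ has probability $\lambda^{\tau_j}(1-\lambda^{g_{j+1}})$, and Lemma C.3(2) gives the density of the signs.

Average this expression over the gaps, term by term. The pairs in a term span disjoint sets of gaps, so the mean factorizes. A pair spanning $k$ gaps contributes
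$$\mathbb E[\lambda^{\tau_k}\gamma'_{\tau_k}]=(Q\gamma)_k.$$
Each remaining gap among $g_1,\dots,g_j$ contributes $G(\lambda)$. Under the second hypothesis, the outcome $(j,\tilde\sigma)$ therefore has probability exactly
$$G(\lambda)^j\,(1-G(\lambda))\ 4^{-j}\ \Xi_j^{\gamma''}(\tilde\sigma).$$
Under the first hypothesis the same formula holds with $\Xi=1$. Since $J\le N$, Lemma C.3(1) bounds the total variation distance by
$$\mathbb P(N>n)+\big((1+16|Q\gamma|_1^2)^n-1\big)^{1/2}\le e^{-10}+o(1).$$

*Regularity.* For large $n$, the event $n/1000\le N<n$ has probability above $0.98$. Condition on such a value of $N$.

The terms $A(x_i,x_{i+1})$ vanish unless $1\le i<N$. By Lemma C.3(4), the remaining terms have mean $0$ under the first hypothesis and $\frac12\delta^2\gamma_1'[e_1,e_2]$ under the second. They are independent along each residue class modulo $K+2$.

Apply Hoeffding's inequality on each class, and take a union bound over classes and intervals. With probability $1-o(1)$, every sum of $k$ consecutive terms deviates from its mean, in level $m=2,3$, by at most
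$$C\delta^m\sqrt{kK\log n}\le\delta^mK\sqrt k.$$
On this event, for $k\le n$, levels two and three of such a sum are bounded respectively by
$$C\delta^2\big(kn^{-\theta}+K\sqrt k\big)\le C\delta_0^2(k/n)^{2\alpha},\qquad\delta^3K\sqrt k\le\delta_0^3(k/n)^{3\alpha}.$$
For the term $\delta^2kn^{-\theta}$ we used $\delta^2\le\delta_0^2n^{\theta-1}$ when $\alpha\le1/2$, and $\delta^2\le\delta_0^2n^{-2\alpha}$ when $\alpha>1/2$. Also $|x_i|\le2\delta_0n^{-\alpha}$. By (2), $x\in\mathcal P_n^\alpha$ if $\delta_0$ is a small constant.

*Area.* On the same event, the area is at most $\delta^2K\sqrt n$ under the first hypothesis. Under the second it is at least $\delta^2(\frac12(N-1)n^{-\theta}-K\sqrt n)$. Since $\theta<1/2$, these differ by at least
$$c\,\delta^2n^{1-\theta}=c\,\delta_0^2\min\{n^{1-2\alpha-\theta}K^{-2},\ 1\}.$$
Lemma C.1 completes the proof. ∎

## D Proof of Theorem 4.2

*Part 1.* Combine Theorem 4.1 for the correction (4) with Proposition C.1. Note that $X_{0,n}=S_{0,n}$.

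*Part 2.* By (5), the zero estimator gives $R_n\le C$. Suppose that $1-2\alpha-\kappa/2<0$. If $\kappa>0$, use Proposition 3.1 with $\theta$ close to $\kappa/2$. Theorem 4.1 then gives $R_n\le Cn^{1-2\alpha-\theta}$. If $\kappa=0$, then $\alpha>1/2$ and we use the upper bound of part 3.

For the lower bound, use $R_n\ge R_n^{\rm ts}$ when $\kappa=1$. When $\kappa<1$, use Proposition C.2 and let $\theta\downarrow\kappa/2$. If $1/4<\alpha<\frac12-\frac\kappa4$, the choice $\theta\in(\kappa/2,1-2\alpha)$ gives $\limsup_nR_n>0$. For independent losses these lower bounds hold for all large $n$, so the exponent is a limit.

*Part 3.* For $W(u)=u$, both $\Lambda$ and $b$ are finite constants. So Theorem 4.1 gives the upper bound when $\alpha>1/2$.

For the lower bound, fix an integer $P\ge5$ with $\mathbb P(g_1\ge P-2)<p_2$, and let $\delta=n^{-\alpha}/2$. For $i<P\lfloor n/P\rfloor$, set $x_i=\delta e_1$ if $i\equiv1\pmod P$ and $x_i=\delta e_2$ if $i\equiv3\pmod P$. Let all other frames be zero.

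No two adjacent frames are both nonzero, so $S_{a,b}=e^{-x_a}e^{x_b}$ exactly. Hence $x\in\mathcal P_n^\alpha$, and its log-signature is zero. By (2) and the renewal theorem, the mean area of $y$ is
$$\frac12\sum_{i\ge0,\,m\ge1}\nu_ip_m\big(x_i^1x_{i+m}^2-x_i^2x_{i+m}^1\big)=\frac{\delta^2n}{2P\bar g}\Big(\mathbb P(g_1\equiv2)-\mathbb P(g_1\equiv-2)+o(1)\Big).$$
Here superscripts denote coordinates and congruences are modulo $P$. The difference of the two probabilities is positive by the choice of $P$. So the mean error of the plain layer is at least $c\,n^{1-2\alpha}$. ∎

## References

[1] S. Liao, T. Lyons, W. Yang and H. Ni. Learning stochastic differential equations using RNN with log signature features. arXiv:1908.08286, 2019.

[2] T. Lyons. Differential equations driven by rough signals. *Rev. Mat. Iberoamericana* 14, 1998.

[3] P. Friz and N. Victoir. *Multidimensional Stochastic Processes as Rough Paths.* Cambridge University Press, 2010.

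[4] F. Moreno-Pino, Á. Arroyo, H. Waldon, X. Dong and Á. Cartea. Rough Transformers: lightweight and continuous time series modelling through signature patching. arXiv:2405.20799, 2024.

[5] F. Piatti, T. Cass and W. F. Turner. Random controlled differential equations. arXiv:2512.23670, 2025.

[6] B. Walker, A. Bloch, L. Yang, S. Morley and T. Lyons. Faithful embeddings of irregular and asynchronous data for online Log-NCDEs. arXiv:2605.30213, 2026.

[7] L. Coutin and Z. Qian. Stochastic analysis, rough path analysis and fractional Brownian motions. *Probab. Theory Related Fields* 122, 2002.

[8] P. Friz and S. Riedel. Convergence rates for the full Gaussian rough paths. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 2014.

[9] P. Friz, P. Gassiat and T. Lyons. Physical Brownian motion in a magnetic field as a rough path. *Trans. Amer. Math. Soc.* 367, 2015.

[10] H. S. Shapiro and R. A. Silverman. Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.* 8, 1960.

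[11] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[12] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017. arXiv:1702.05574.

[13] X. Chen, A. De, C. H. Lee, R. Servedio and S. Sinha. Polynomial-time trace reconstruction in the smoothed complexity model. *SODA*, 2021.

[14] K. Mazooji and I. Shomorony. Substring density estimation from traces. *IEEE Trans. Inform. Theory*, 2024.

[15] J. L. Walsh. On interpolation and approximation by functions analytic and bounded in a given region. *Proc. Natl. Acad. Sci. USA* 24, 1938.

[16] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[17] A. Scott and A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 2005.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

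[19] L. Hörmander. *An Introduction to Complex Analysis in Several Variables.* North-Holland, third edition, 1990.
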